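# A Short Proof of In-context Learning as Implicit Bayesian Inference, with a Corrected Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Raghunathan, Liang and Ma explain in-context learning as Bayesian inference of a latent concept in a mixture of hidden Markov models. Their main theorem states that the in-context predictor is asymptotically optimal when the prompt concept is distinguishable. As printed, the theorem is false: the margin assumption omits a factor equal to the probability of the test input. We restore this factor, make explicit two conventions used in the original proof, and prove the resulting theorem in about a page. The proof keeps the original distinguishability threshold and covers arbitrary concept families. Its only probabilistic input is the convergence of finitely many empirical frequencies. Under the printed margin assumption, it gives a sharp bound on the excess risk.

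## 1 Introduction

A language model trained only to continue text can often perform a task after reading a few solved instances (Brown et al., 2020). Given "France: Paris \n Kenya: Nairobi \n Peru:", it tends to continue with "Lima". Xie et al. (2022) study this behavior in a model where a latent concept selects the hidden Markov model (HMM) that generates each document. A prompt joins independent examples from one concept $\theta^*$, separated by delimiters. Their Theorem 1 asserts that if $\theta^*$ is distinguishable from the other concepts, then the prediction of the pretraining distribution converges to the optimal label.

In this paper, we give a short proof of that theorem after a necessary correction. **The printed statement is false, so we do not prove it verbatim.** It assumes that a total variation shift $\tau$ is below $\Delta(x)/4$, where $\Delta(x)$ is the margin of the label distribution given the test input $x$. The original argument controls joint probabilities of inputs and labels. Their margin is $q(x)\Delta(x)$, where $q(x)$ is the probability of $x$. A four-state HMM shows that the missing factor matters.

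We prove the full conclusion whenever $\tau<q(x)\Delta(x)/2$ for each input. Under the printed margin assumption alone, we prove that the posterior still concentrates on $\theta^*$ and that the limiting excess risk is at most $2\tau$. Both constants are sharp. These results use two conventions from the original proof, stated in Section 2.1.

Three choices keep the proof short. We sum over all hidden delimiter states at once, which bounds the likelihood by a product. We count examples, which handles all competing concepts simultaneously. Finally, we predict the test input and its label together, so the test input never enters the posterior.

## 2 In-context learning setting

We use the model of Xie et al. (2022) and keep their numbering of assumptions and constants.

**Pretraining distribution.** A concept $\theta\in\Theta$ is drawn from a prior $\pi$. Tokens are then generated by an HMM with state set $\mathcal H$, transition matrix $P_\theta$ and first-state distribution $\mu_\theta$. We write $p$ for the resulting joint distribution. Fix an example length $k$. Under $\theta$, let $p_\theta$ be the law of the first $k$ tokens, and let $p_\theta^d$ be the law of the $k$ tokens that follow hidden state $d$. We abbreviate the subscript $\theta^*$ to $*$.

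**Prompt distribution.** An example $O=(x,y)$ has $k-1$ input tokens $x$ and one label token $y$. It is generated by the HMM $\theta^*$, with the first hidden state drawn from a prompt start distribution $u$. Its law is denoted $q$. From independent examples $O_1,O_2,\dots$ and a delimiter token $\#$, we form
$$S_n=[O_1,\#,O_2,\#,\dots,O_n,\#].$$

**In-context predictor and task.** The predictor is $f_n(x)=\arg\max_y p(y\mid S_n,x)$. The risk of a predictor $f$ is $L(f)=\Pr_{(x,y)\sim q}[f(x)\ne y]$. We consider only inputs with $q(x)>0$. The optimal label and its margin are
$$y^*(x)=\arg\max_y q(y\mid x),\qquad \Delta(x)=q(y^*(x)\mid x)-\max_{y\neq y^*(x)}q(y\mid x).$$

### 2.1 Assumptions

**Assumption 1 (Delimiter states).** The states in a set $\mathcal D\subseteq\mathcal H$ always emit $\#$, and no other state emits it. We write $m=|\mathcal D|$.

**Assumption 2 (Delimiter bounds).** For $h\in\mathcal H$ and $d\in\mathcal D$, we have $P_*(h,d)>c_1>0$, and $P_\theta(h,d)<c_2$ when $\theta\ne\theta^*$. For every $\theta$, the delimiter start probabilities $\lambda_\theta(d)$ lie in $[c_3,c_4]$, where $c_3>0$.

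**Assumption 3 (Start shift).** The quantity $\tau=\max_{d\in\mathcal D}\mathrm{TV}(u,P_*(d,\cdot))$ satisfies $\tau<\Delta(x)/4$ for every input $x$.

**Assumption 4 (Well-specification).** $\theta^*\in\Theta$.

**Assumption 5 (Regularity).** All entries of $P_*$ exceed $c_5>0$, and all entries of $\mu_*$ are at least $c_8>0$. Under $\theta^*$, each token is emitted by some state with probability above $c_6>0$. The prior is bounded and has full support.

Assumption 5 makes the state set and vocabulary finite, and gives every token sequence positive probability under $\theta^*$. The margin presupposes at least two tokens, so $|\mathcal H|\ge2$ and $c_8\le1/2$.

**Conventions.** The original proof uses two facts that its assumptions leave implicit. We adopt both.

**(C1)** The prior has an atom at the prompt concept: $\pi(\theta^*)>0$.

**(C2)** A document starts just after a hidden delimiter state drawn from $\lambda_\theta$:
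$$\mu_\theta(h)=\sum_{d\in\mathcal D}\lambda_\theta(d)P_\theta(d,h).$$

Xie et al. use (C1) when they separate the term $\theta^*$ from the integral over concepts. They write $p(\cdot\mid\theta)$ for both $\lambda_\theta$ and $\mu_\theta$. Their Appendix D uses Bayes' rule to treat $\lambda_\theta(d)P_\theta(d,h)/\mu_\theta(h)$ as a probability distribution on $\mathcal D$, which is exactly (C2). Section 4 shows that (C2) cannot simply be dropped.

## 3 Theoretical analysis

### 3.1 High-level approach

Let $Q_n(x,y)=p(x,y\mid S_n)$ be the law of the $k$ tokens after $S_n$. Then $f_n(x)$ maximizes $Q_n(x,\cdot)$. Let $w_n=p(\theta^*\mid S_n)$. Since $S_n$ ends in a delimiter, the Markov property gives
$$Q_n=w_n\sum_{d\in\mathcal D}v_n(d)\,p_*^d+(1-w_n)R_n. \tag{1}$$
Here $v_n$ is the law of the last hidden state given $S_n$ and $\theta^*$, and $R_n$ is a probability distribution contributed by the other concepts. We need no further information about either.

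The laws $q$ and $p_*^d$ come from running the same HMM from $u$ and from $P_*(d,\cdot)$. A Markov kernel cannot increase total variation, so
$$\|q-p_*^d\|_1\le2\tau\qquad\text{for all }d\in\mathcal D. \tag{2}$$
Thus $Q_n$ is close to $q$ once $w_n$ is close to 1.

To show that $w_n\to1$, we compare each HMM with independent draws from
$$\bar p_\theta=\frac1m\sum_{d\in\mathcal D}p_\theta^d .$$
In this comparison, a competing concept gains less than $\log(c_2/c_1)$ in log-likelihood at each delimiter. Distinguishability makes it lose at least that much on an average example.

### 3.2 Formal results

**Condition 1 (Distinguishability).** For every $\theta\ne\theta^*$,
$$\mathrm{KL}(q\,\|\,p_\theta)>2\log\frac{c_2}{c_1}+\log\frac{c_4}{c_3}+\log\frac1{c_8}.$$

This is the condition of Xie et al., who expand the left side into $k$ token-level terms by the chain rule.

The margin can be corrected in a second way, by conditioning the shift on the input. Start the HMM $\theta^*$ from $u$ or from $P_*(d,\cdot)$, and consider the two conditional laws of its first state given $x$. Let $\tau(x)$ be the largest total variation distance between them over $d\in\mathcal D$. The theorem covers both corrections.

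**Theorem 1.** *Suppose that Assumptions 1–5, (C1), (C2) and Condition 1 hold. Then the following hold almost surely.*

*(a) The posterior mass $p(\theta^*\mid S_n)$ tends to 1 exponentially fast.*

*(b) If an input $x$ satisfies*
$$2\tau<q(x)\Delta(x)\qquad\text{or}\qquad2\tau(x)<\Delta(x), \tag{3}$$
*then, for all large $n$,*
$$\arg\max_y p(y\mid S_n,x)=\arg\max_y q(y\mid x).$$
*If every input satisfies (3), then $\lim_n L(f_n)=\inf_fL(f)$.*

*(c) Whether or not (3) holds, $\limsup_n L(f_n)\le\inf_fL(f)+2\tau$.*

The proof is in Appendices A and B. Since risks are bounded, the risk statements also hold after averaging over prompts.

With the missing factor restored, Assumption 3 reads $\tau<q(x)\Delta(x)/4$. This implies both the printed assumption and (3). Part (b) therefore gives both conclusions of the original theorem, with its distinguishability threshold and with no finiteness or compactness requirement on $\Theta$.

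## 4 Counterexamples

The constructions are verified in Appendix C.

**The printed margin is insufficient.** The proof of Lemma 1 of Xie et al. identifies a vector $Wu$ with $q(\cdot\mid x)$. By their definition of $W$, this vector is $q(x,\cdot)$. The resulting gap cannot be filled.

**Proposition 1.** *For every $\alpha\in(0,1/2)$, there is a model satisfying Assumptions 1–5, (C1), (C2) and Condition 1 in which an input of probability $\alpha$ has $f_n(x)\ne y^*(x)$ for every $n\ge1$ and every prompt. The ratios of $q(x)\Delta(x)$ and of the excess risk to $2\tau$ can both be made arbitrarily close to 1.*

Hence the constant 2 is sharp in the first inequality of (3) and in part (c). The range of $\alpha$ is also sharp, since Assumption 3 implies (3) when $q(x)\ge1/2$. The construction works for any positive document start distribution, so it refutes the printed theorem with or without (C2).

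**The start convention is needed.** One could instead read $\lambda_\theta$ as the restriction of $\mu_\theta$ to $\mathcal D$. Concept selection itself can then fail, even if all concepts share one stationary start distribution.

**Proposition 2.** *Under this reading, there is a two-concept model with uniform, stationary start distributions that satisfies Assumptions 1–5, (C1), Condition 1, and (3) for every input, but in which $p(\theta^*\mid S_n)\to0$ almost surely. On one input, the predictor is almost surely wrong for all large $n$.*

A remark in Appendix B gives a replacement for Condition 1 that works for arbitrary start distributions.

## 5 Discussion and related work

**The original proof.** The ideas of comparing likelihoods, factorizing at delimiters and finishing with a margin argument are due to Xie et al. (2022). Their proof bounds filtering probabilities at each delimiter, bounds the probability of the test input, reverses transitions by Bayes' rule, and compares predictions in matrix form. Here one sum over paths and Equation (1) replace those steps.

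Our proof also covers two cases that the original leaves unjustified. For infinite $\Theta$, the original invokes dominated convergence without a dominating bound on the likelihood ratios. Our bound is uniform in $\theta$, so no limit is exchanged with an integral. The original also bounds $\log(c_2/c_1)$ by twice itself, which requires $c_1\le c_2$. We allow either order.

**Other Bayesian analyses.** The closest later work we know is by Wies et al. (2023), who give a short likelihood-ratio argument for general mixtures. They assume approximate independence across delimiters, a lower bound on every next-token probability under every concept, and a uniform lower bound on prior masses. Their separation threshold also differs. In return they obtain polynomial sample complexity and allow imperfect pretraining, neither of which we address.

Zhang et al. (2023) study Bayesian model averaging, including concept identification when examples are independent given the concept. Jiang (2023) and Jiao et al. (2026) bound errors through the ambiguity of the prompt. Han et al. (2023) relate a variant of the HMM model to kernel regression. These results have different hypotheses. We know of no earlier simplification under the hypotheses used here, and no earlier record of the counterexamples.

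**Classical ingredients.** Posterior concentration under misspecification goes back to Berk (1966). Our counting step is the robust typicality of Orlitsky and Roche (2001), in the form called the typical average lemma by El Gamal and Kim (2011). The convexity estimate in Lemma 1 is a case of the reverse Pinsker inequality of Verdú (2014); see also Sason and Verdú (2015). Part (c) uses the standard plug-in comparison (Devroye et al., 1996, Chapter 2). We prove each fact where we use it.

## 6 Conclusion

In the HMM model of in-context learning, concept selection follows from a product bound and a count of examples. Optimal prediction also requires the start shift to be small relative to the correctly normalized margin. Otherwise an excess risk of up to $2\tau$ can persist however long the prompt is.

## A Lemmas for Theorem 1

Assume the hypotheses of Theorem 1, and put $r=\log(c_2/c_1)$.

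**Lemma 1.** *For every $\theta\ne\theta^*$,*
$$\mathrm{KL}(q\,\|\,\bar p_\theta)\ge\mathrm{KL}(q\,\|\,\bar p_*)+r. \tag{4}$$

*Proof.* By (C2), $p_\theta=\sum_d\lambda_\theta(d)p_\theta^d$. Hence $mc_3\,\bar p_\theta\le p_\theta\le mc_4\,\bar p_\theta$ for every concept. Put $B=mc_4/c_8$. Since $mc_4\ge1$ and $c_8\le1/2$, we have $B\ge2$. For $\theta\ne\theta^*$, Condition 1 gives
$$\mathrm{KL}(q\,\|\,\bar p_\theta)\ge\mathrm{KL}(q\,\|\,p_\theta)+\log(mc_3)>2r+\log B. \tag{5}$$

Since $u\le1\le\mu_*/c_8$, we have $q\le p_*/c_8\le B\bar p_*$. For $t\in[0,B]$,
$$t\log t\le2(t-1)_+\log B.$$
Indeed, the left side is nonpositive on $[0,1]$. On $[1,B]$ it is convex, and the inequality holds at both endpoints. Substitute $t=q/\bar p_*$ and average under $\bar p_*$. By (2), $\mathrm{TV}(q,\bar p_*)\le\tau\le1/4$, so
$$\mathrm{KL}(q\,\|\,\bar p_*)\le2\,\mathrm{TV}(q,\bar p_*)\log B\le\tfrac12\log B. \tag{6}$$
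Finally, by nonnegativity of KL, (5) and (6),
$$\mathrm{KL}(q\,\|\,\bar p_\theta)\ge\tfrac12\mathrm{KL}(q\,\|\,\bar p_\theta)>r+\tfrac12\log B\ge r+\mathrm{KL}(q\,\|\,\bar p_*).\qquad\square$$

**Lemma 2.** *There is $\gamma>0$ such that, almost surely, for all large $n$,*
$$\sup_{\theta\ne\theta^*}\frac{p(S_n\mid\theta)}{p(S_n\mid\theta^*)}\le\frac{c_4}{c_3}e^{-\gamma n}.$$

*Proof.* Let $d_0$ be the initial hidden delimiter, and let $d_i$ be the state that emits the delimiter after $O_i$. By Assumption 1 and (C2),
$$p(S_n\mid\theta)=\sum_{d_0,\dots,d_n\in\mathcal D}\lambda_\theta(d_0)\prod_{i=1}^np(O_i,d_i\mid d_{i-1},\theta).$$
Put $c_*=\min_{h\in\mathcal H,\,d\in\mathcal D}P_*(h,d)$. This is a finite minimum, so $c_*>c_1$. Condition on the last hidden state of $O_i$. The $i$-th factor is then at most $c_2\,p_\theta^{d_{i-1}}(O_i)$ for $\theta\ne\theta^*$, and at least $c_*\,p_*^{d_{i-1}}(O_i)$ for $\theta^*$. With these bounds and $c_3\le\lambda_\theta\le c_4$, both sums factorize. The powers of $m$ cancel, leaving
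$$\frac{p(S_n\mid\theta)}{p(S_n\mid\theta^*)}\le\frac{c_4}{c_3}\prod_{i=1}^n\frac{c_2\,\bar p_\theta(O_i)}{c_*\,\bar p_*(O_i)}. \tag{7}$$

Let $\ell_\theta=\mathbb E_q[-\log\bar p_\theta(O)]\in[0,\infty]$. Then $\ell_*<\infty$, and (4) says that $\ell_\theta\ge\ell_*+r$.

Fix $\delta\in(0,1)$. There are finitely many possible examples. By the strong law of large numbers, almost surely for all large $n$, each example $O$ occurs between $(1-\delta)nq(O)$ and $(1+\delta)nq(O)$ times. This event does not involve $\theta$. Since $-\log\bar p_\theta\ge0$ for every concept, on this event $1/n$ times the logarithm of the product in (7) is at most
$$\log\frac{c_2}{c_*}-(1-\delta)\ell_\theta+(1+\delta)\ell_*\;\le\;\log\frac{c_1}{c_*}+\delta(2\ell_*+r).$$
The right side does not depend on $\theta$ and is negative for small $\delta$. Call it $-\gamma$. $\square$

## B Proof of Theorem 1

**(a)** By Bayes' rule, (C1) and Lemma 2, almost surely for all large $n$,
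$$1-w_n\le\frac{\int_{\theta\ne\theta^*}p(S_n\mid\theta)\,\pi(d\theta)}{\pi(\theta^*)\,p(S_n\mid\theta^*)}\le\frac{c_4}{c_3\,\pi(\theta^*)}e^{-\gamma n}.$$

**(b)** Fix $x$. For $d\in\mathcal D$ and $y\ne y^*(x)$, consider the gap $p_*^d(x,y^*(x))-p_*^d(x,y)$. By (2), it is at least $q(x)\Delta(x)-2\tau$. It is also at least $p_*^d(x)(\Delta(x)-2\tau(x))$, because the two label laws given $x$ are images of the two conditional first-state laws under the same kernel.

Under (3), the smallest of these finitely many gaps is therefore some $g>0$. By (1), for every $y\ne y^*(x)$,
$$Q_n(x,y^*(x))-Q_n(x,y)\ge w_ng-(1-w_n).$$
This is eventually positive by (a), so $f_n(x)=y^*(x)$. There are finitely many inputs and $y^*$ minimizes $L$, which gives the risk statement.

**(c)** Since $Q_n(x,f_n(x))\ge Q_n(x,y^*(x))$,
$$
\begin{aligned}
L(f_n)-L(y^*)&=\sum_{x:\,f_n(x)\ne y^*(x)}\big[q(x,y^*(x))-q(x,f_n(x))\big]\\
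&\le\sum_{x:\,f_n(x)\ne y^*(x)}\big[(q-Q_n)(x,y^*(x))-(q-Q_n)(x,f_n(x))\big]\le\|q-Q_n\|_1 .
\end{aligned}
$$
By (1) and (2), this is at most $2\tau+2(1-w_n)$. Now apply (a). $\square$

**Remark (arbitrary start distributions).** Theorem 1 also holds if (C2) and Condition 1 are replaced by (4), which does not involve $\mu_\theta$ or $\lambda_\theta$. In Lemma 2, treat the first example separately. The factor $p(O_1,d_1\mid\theta)$ is at most 1, and for $\theta^*$ it is bounded below by a positive constant by Assumption 5. Applying the rest of the argument to $O_2,\dots,O_n$ changes only the constant in front of $e^{-\gamma n}$.

## C Counterexample details

### C.1 Proof of Proposition 1

Choose
$$0<\tau<\min\{\alpha/2,\ (1-2\alpha)/4\},\qquad 4\alpha\tau<g<2\tau,$$
and a small $\varepsilon>0$. Take $k=2$ and $\Theta=\{\theta^*\}$. Four states $d,z,a,b$ deterministically emit $\#,0,1,1$, respectively. In this order, set
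$$u=\Big(\varepsilon,\ 1-\alpha-\varepsilon,\ \frac{\alpha+g}2,\ \frac{\alpha-g}2\Big),\qquad P_*(d,\cdot)=u+(0,0,-\tau,\tau),$$
$$P_*(z,\cdot)=P_*(a,\cdot)=(\varepsilon,1-3\varepsilon,\varepsilon,\varepsilon),\qquad P_*(b,\cdot)=(\varepsilon,\varepsilon,\varepsilon,1-3\varepsilon).$$
Let $\lambda_*(d)=1$ and $\mu_*=P_*(d,\cdot)$. All entries are positive, so Assumptions 1, 2, 4 and 5 and both conventions hold. Condition 1 is vacuous.

The start shift is exactly $\tau$. As $\varepsilon\to0$, the margins at the inputs $\#,0,1$ tend to $1-2\alpha$, $1$ and $g/\alpha$. All three exceed $4\tau$, so Assumption 3 holds for small $\varepsilon$.

There is one concept and one delimiter state, so $Q_n=p_*^d$ for every $n\ge1$, whatever $\mu_*$ is. The input $1$ has probability $\alpha$. As $\varepsilon\to0$,
$$q(1,0)-q(1,1)\to g>0,\qquad Q_n(1,0)-Q_n(1,1)\to g-2\tau<0,$$
while the label $\#$ has vanishing probability under both laws. Thus $y^*(1)=0$ and $f_n(1)=1$ for small $\varepsilon$.

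The other two inputs reveal their hidden states and are predicted optimally. The excess risk therefore equals $q(1)\Delta(1)$. This tends to $g$, which can be chosen arbitrarily close to $2\tau$. $\square$

For a numerical instance, take $\alpha=0.2$, $\tau=g=0.08$ and $\varepsilon=0.01$. The margins are $0.59$, $0.95$ and $0.374$, all above $4\tau=0.32$. On the labels $(\#,0,1)$,
$$q(\cdot\mid1)=(0.01,\ 0.682,\ 0.308),\qquad p(\cdot\mid S_n,1)=(0.01,\ 0.298,\ 0.692).$$
By (1) and Theorem 1(a), the error persists for all large $n$ if we add further concepts that satisfy the hypotheses.

### C.2 Proof of Proposition 2

Take $k=2$ and three states $d,a,b$ that emit $\#,a,b$, respectively. For $0<t\le1/10$, let
$$M(t)=\frac16\begin{pmatrix}2&4-2t&2t\\2&1+t&3-t\\2&1+t&3-t\end{pmatrix}.$$
Let $P_*=M(\varepsilon)$, and let $P_\theta$ be $M(s)$ with its last two columns exchanged. Both matrices are positive and doubly stochastic. Give both concepts the uniform start distribution and prior mass $1/2$, and set $u=(10,19,1)/30$.

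Assumptions 1, 2, 4 and 5 hold with $c_1=1/4$, $c_2=1/2$ and $c_3=c_4=c_8=1/3$. Assumption 3 holds because $\tau=1/30-\varepsilon/3$ and every margin is at least $(1-\varepsilon)/6>4/30$. Each input reveals its state, so $\tau(x)=0$ and (3) holds.

The threshold in Condition 1 is $\log12$. The example $(\#,a)$ has probability above $1/5$ under $q$ and probability $s/9$ under $p_\theta$. The entropy of $q$ is at most $\log9$, so
$$\mathrm{KL}(q\,\|\,p_\theta)\ge\tfrac15\log(1/s)-\log9 .$$
Fix $s<108^{-5}$. Then Condition 1 holds for every $\varepsilon\in(0,1/10]$.

Every start and transition probability under $\theta$ is at least $s/3$, so $p(S_n\mid\theta)\ge(s/3)^{3n}$. Under $\theta^*$, each example after the first that begins with $b$ contributes a factor $P_*(d,b)\le\varepsilon$. Almost surely there are $(1/30+o(1))n$ such examples.

Choose $\varepsilon<(s/3)^{90}$. Then $p(S_n\mid\theta^*)/p(S_n\mid\theta)\to0$ almost surely, so the posterior selects $\theta$. Consequently $Q_n\to p_\theta^d$, and
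$$p(\cdot\mid S_n,a)\to(2,\ 3-s,\ 1+s)/6.$$
Hence $f_n(a)=a$ for all large $n$, whereas $y^*(a)=b$. $\square$
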